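\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\addtokomafont{disposition}{\normalfont\scshape}
\setkomafont{section}{\large}
\setkomafont{subsection}{\normalsize}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
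\newcommand{\GG}{\overline{\mathbb{G}}}

\begin{document}

\title{\LARGE The variational characterization of Langevin--Smoluchowski diffusions:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent\textsc{Abstract.}
We give a short proof of a theorem of Karatzas and Tschiderer: optimal control of a time-reversed Langevin--Smoluchowski diffusion, under an entropic cost, restores the original dynamics, and the optimal cost is a relative entropy with respect to the Gibbs measure. Reversibility lets us write down the optimally controlled law in advance, and everything is then read off from one density process. We assume a smooth potential, no explosion, finite relative entropy at the terminal time, and an almost everywhere positive initial density. The last condition is missing from the original statement. We show that it is necessary, and that it can be dropped if the class of controls is enlarged.

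\bigskip
\noindent\textit{MSC 2020 subject classifications:} Primary 93E20, 94A17; secondary 60G44, 60J60
\end{abstract}


\section{Introduction}

A Langevin--Smoluchowski diffusion in equilibrium looks the same in both directions of time. Out of equilibrium it does not: the reversed process acquires an extra drift, the logarithmic gradient of the likelihood ratio between the current distribution and the Gibbs measure. Karatzas and Tschiderer \cite[Theorem 4.1]{KT20} found a control problem for the reversed process, with a cost of entropic type, whose solution is to cancel exactly this drift.

\smallskip

Their proof is a verification argument with four inputs. The time-reversal theorem for diffusions provides the backward dynamics. A Hamilton--Jacobi--Bellman equation, derived from the Fokker--Planck equation, provides a lower bound and a candidate control. The entropy dissipation theorem \cite[Theorem 4.1]{KST21} shows that the candidate has finite energy. Finally, an integration against the transition kernel shows that its stochastic exponential is a martingale.

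\smallskip

The proof given here needs none of these inputs. We start from the law that is supposed to be optimal, which is the stationary law reweighted at the terminal time. The density process of the original law with respect to it is explicit, and is a martingale for the sole reason that it is a density process. Writing it as a stochastic exponential gives the backward dynamics, the cost of every control, and the admissibility of the candidate. Beyond textbook stochastic calculus, we take for granted only the smoothness and positivity of the marginal densities at positive times, on which the formulation of the problem already relies.

\smallskip

The argument also exposes a hypothesis used tacitly in \cite{KT20}: the initial density must be positive almost everywhere. Without it, the stated value of the problem is incorrect. Thus we prove \cite[Theorem 4.1]{KT20} in every case in which it is true, and repair it in the remaining cases.

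\smallskip

The ingredients are known, and our contribution is the way they are combined. The reversibility of gradient diffusions goes back to \cite{Kol37}; we include the standard proof by Girsanov's theorem. The backward martingale property of the likelihood ratio is due to \cite{Pav89} and \cite{FJ16}, and the latter paper identifies it as a density process. Deriving backward dynamics by comparison with a reversible measure is the method of \cite{Foe86} and \cite{CCGL23}; in our situation it reduces to Doob's $h$-transform. The final completion of the square is the same as in \cite{KT20}. For the solution of entropic control problems by tilting a measure on path space, see \cite{MN03,BK14,Rag24}. Closely related identities appear in work on diffusion-based sampling \cite{BRU22,VGD23}; in particular, \cite{VGD23} uses a stationary Ornstein--Uhlenbeck process as reference.

\subsection{Preview}

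Section \ref{sec:setting} introduces the law $\PP$ of the diffusion, its marginals $P(t)$, the Gibbs measure $\Q$, and two standing assumptions: no explosion, and finiteness of $H(P(T)\,|\,\Q)$. Section \ref{sec:reversal} constructs the tilted law $\PP_*$ and expresses the density of $\PP$ with respect to it through the score process $\gamma_*$. Section \ref{sec:control} deduces that every admissible control $\gamma$ has cost
\[
\mathcal{I}(\gamma)=H\big(P(T)\,|\,\Q\big)+\tfrac12\,\E_{\PP^\gamma}\bigg[\int_0^T|\gamma-\gamma_*|^2\,\dd u\bigg],
\]
and that $\gamma_*$ is admissible if and only if the initial density is positive almost everywhere. This is Theorem \ref{thm:main}; its entire proof is contained in these two sections. Section \ref{sec:zeros} treats initial densities that vanish on a set of positive measure. Appendix \ref{app} checks that the hypotheses of \cite{KT20} imply our standing assumptions.


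\section{The setting}\label{sec:setting}

Fix a horizon $T\in(0,\infty)$ and a potential $\Psi\colon\R^d\to[0,\infty)$ of class $C^\infty$. We study the equation
\begin{equation}\label{sde}
\dd X(t)=-\nabla\Psi\big(X(t)\big)\,\dd t+\dd W(t),
\end{equation}
driven by a $d$-dimensional Brownian motion $W$, and assume that
\begin{equation}\tag{A1}\label{A1}
\text{the solution of \eqref{sde} does not explode, from any starting point.}
\end{equation}
Let $P(t)$ be the distribution of $X(t)$ when $X(0)$ has a given probability density $p_0=p(0,\cdot)$.

\smallskip

For $t>0$ the measure $P(t)$ has a density $p(t,\cdot)$, and \emph{$p$ is smooth and strictly positive on $(0,\infty)\times\R^d$}. This is classical. The measure $P(t)(\dd x)\,\dd t$ is a distributional solution of $\partial_tp=\frac12\Delta p+\operatorname{div}(p\nabla\Psi)$; such solutions are smooth \cite[Theorem 1.1]{Hor67}; and a non-negative solution with a zero vanishes identically at all earlier times \cite{Nir53}. We make no other use of partial differential equations.

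\subsection{Likelihood ratio and relative entropy}

The Gibbs measure $\Q$ has Lebesgue density $q:=\e^{-2\Psi}$ and may have infinite mass. (Normalizing it, when possible, shifts the costs and the entropies with respect to $\Q$ by one and the same constant.) For $t\geqslant0$ we put
\[
\ell(t,x):=\frac{p(t,x)}{q(x)},\qquad L(t,x):=\log\ell(t,x),\qquad
H\big(P(t)\,|\,\Q\big):=\int_{\R^d}L(t,x)\,p(t,x)\,\dd x .
\]
Our second standing assumption is that
\begin{equation}\tag{A2}\label{A2}
\text{the integral defining $H\big(P(T)\,|\,\Q\big)$ converges absolutely.}
\end{equation}
It is not needed before Section \ref{sec:control}.

\subsection{The probabilistic setting}

From now on, $X$ is the coordinate process on $\Omega=C([0,T];\R^d)$. With $\PP^x$ the law of the solution of \eqref{sde} started at $x$, we set
\[
\PP:=\int_{\R^d}\PP^x\,p_0(x)\,\dd x,\qquad \QQ:=\int_{\R^d}\PP^x\,q(x)\,\dd x .
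\]
The measure $\QQ$ is $\sigma$-finite. Filtrations are completed under the measure in use.

\smallskip

We apply Girsanov's theorem in the following form \cite[Chapter VIII, \S1]{RY99}. Suppose that a probability measure is absolutely continuous with respect to another, with continuous density process $Y$. If $B$ is a Brownian motion under the second measure, then $B-\int_0^\cdot Y^{-1}\,\dd\langle Y,B\rangle$ is a Brownian motion under the first.


\section{Reversal of time}\label{sec:reversal}

Write $\Xb(s):=X(T-s)$ for $0\leqslant s\leqslant T$, and let $\GG=(\Gb(s))_{0\leqslant s\leqslant T}$ be the filtration generated by $\Xb$. We begin by recalling why the equilibrium is reversible.

\begin{lemma}\label{lem:rev}
Under $\QQ$, the processes $X$ and $\Xb$ have the same law. In particular, since $T$ is arbitrary, $\Q$ is invariant for \eqref{sde}.
\end{lemma}

\begin{proof}
Let $\WW^x$ be Wiener measure started at $x$. Then
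\[
\frac{\dd\PP^x}{\dd\WW^x}=\exp\bigg(-\int_0^T\big\langle\nabla\Psi(X),\dd X\big\rangle-\tfrac12\int_0^T|\nabla\Psi(X)|^2\,\dd t\bigg).
\]
Indeed, on the event $\{\max_t|X(t)|<k\}$ we may replace $\Psi$ by a compactly supported potential and use Girsanov's formula for a bounded drift. These events increase to $\Omega$, which carries $\PP^x$ by \eqref{A1}. Now set $\WW:=\int\WW^x\,\dd x$, multiply by $q(X(0))$, and eliminate the stochastic integral by It\^o's formula for $\Psi(X)$:
\[
\frac{\dd\QQ}{\dd\WW}=\exp\bigg(-\Psi\big(X(0)\big)-\Psi\big(X(T)\big)+\tfrac12\int_0^T\big(\Delta\Psi-|\nabla\Psi|^2\big)\big(X(t)\big)\,\dd t\bigg).
\]
This expression is unchanged when the path is reversed. So is $\WW$, because the Gaussian transition density is symmetric.
\end{proof}

The proof of the theorem revolves around the tilted measure
\begin{equation}\label{Pstar}
\dd\PP_*:=\ell\big(T,\Xb(0)\big)\,\dd\QQ .
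\end{equation}
By Lemma \ref{lem:rev}, the law of $\Xb$ under $\PP_*$ is $\int\PP^x\,p(T,x)\,\dd x$. Hence $\PP_*$ is a probability measure, under which \emph{$\Xb$ solves \eqref{sde} with initial distribution $P(T)$}. That is,
\begin{equation}\label{B}
B(s):=\Xb(s)-\Xb(0)+\int_0^s\nabla\Psi\big(\Xb(u)\big)\,\dd u,\qquad 0\leqslant s\leqslant T,
\end{equation}
is a $(\GG,\PP_*)$-Brownian motion.

\smallskip

Next we compare $\PP$ with $\PP_*$. From time $T-s$ onwards, $X$ has the same Markov transitions under $\PP$ as under $\QQ$; its distributions at that time are $P(T-s)$ and $\Q$, respectively. So the density of $\PP$ with respect to $\QQ$ on $\Gb(s)$ is $\ell(T-s,\Xb(s))$. Dividing by the positive, $\Gb(0)$-measurable density in \eqref{Pstar}, we get
\begin{equation}\label{Y}
Y(s):=\frac{\ell\big(T-s,\Xb(s)\big)}{\ell\big(T,\Xb(0)\big)}=\frac{\dd\PP}{\dd\PP_*}\bigg|_{\Gb(s)},\qquad 0\leqslant s\leqslant T .
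\end{equation}
In particular, $Y$ is a $(\GG,\PP_*)$-martingale. We express it through the \emph{score process}
\begin{equation}\label{score}
\gamma_*(s):=-\nabla L\big(T-s,\Xb(s)\big)\quad\text{for }0\leqslant s<T,\qquad\gamma_*(T):=0 .
\end{equation}

\begin{proposition}\label{prop:exp}
Assume \eqref{A1}. Then, $\PP$-almost surely, $\int_0^T|\gamma_*|^2\,\dd u<\infty$ and
\begin{equation}\label{logY}
\log Y(s)=-\int_0^s\langle\gamma_*,\dd B\rangle-\tfrac12\int_0^s|\gamma_*|^2\,\dd u,\qquad 0\leqslant s\leqslant T .
\end{equation}
Moreover, $\Wb:=B+\int_0^\cdot\gamma_*\,\dd u$ is a $(\GG,\PP)$-Brownian motion.
\end{proposition}

\begin{proof}
We argue under $\PP_*$. On $[0,T)$, It\^o's formula applied to \eqref{Y} gives $\dd Y=-Y\langle\gamma_*,\dd B\rangle$ plus a continuous term of finite variation. That term vanishes, since $Y$ is a martingale. As $Y(0)=1$, we obtain \eqref{logY} for $s<T$.

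The paths of $\Xb$ are continuous, so the $\sigma$-algebras $\Gb(s)$, $s<T$, generate $\Gb(T)$. Martingale convergence therefore gives $Y(s)\to Y(T)$ as $s\uparrow T$. The stochastic integral in \eqref{logY} is a Brownian motion run with the clock $\int_0^s|\gamma_*|^2\,\dd u$. Where this clock stays bounded, \eqref{logY} passes to the limit $s=T$. Where it does not, the right-hand side tends to $-\infty$, and so $Y(T)=0$. But $\PP[Y(T)=0]=0$ by \eqref{Y}, and the first two claims follow. The last one is Girsanov's theorem, because $\dd\langle Y,B\rangle=-Y\gamma_*\,\dd s$.
\end{proof}

The process $\Wb$ coincides with the backward Brownian motion of \cite[(3.2)]{KT20}.


\section{The stochastic control problem}\label{sec:control}

We now state the problem of \cite{KT20}. Our controls are indexed by backward time, so that $\gamma(s)$ here is $\gamma(T-s)$ there. Let $\Gamma$ be the class of measurable, $\GG$-adapted, $\R^d$-valued processes $\gamma$ such that $\int_0^T|\gamma|^2\,\dd u<\infty$ holds $\PP$-almost surely and
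\begin{equation}\label{Z}
Z^\gamma(s):=\exp\bigg(\int_0^s\langle\gamma,\dd\Wb\rangle-\tfrac12\int_0^s|\gamma|^2\,\dd u\bigg),\qquad 0\leqslant s\leqslant T,
\end{equation}
is a $\PP$-martingale. For $\gamma\in\Gamma$, the measure $\dd\PP^\gamma:=Z^\gamma(T)\,\dd\PP$ agrees with $\PP$ on $\Gb(0)$ and makes
\begin{equation}\label{Wg}
\Wb^\gamma:=\Wb-\int_0^\cdot\gamma\,\dd u=B-\int_0^\cdot(\gamma-\gamma_*)\,\dd u
\end{equation}
a Brownian motion. The controlled dynamics are thus
\begin{equation}\label{dyn}
\dd\Xb(s)=\Big(\nabla L\big(T-s,\Xb(s)\big)+\gamma(s)-\nabla\Psi\big(\Xb(s)\big)\Big)\,\dd s+\dd\Wb^\gamma(s),\qquad\Xb(0)\sim P(T).
\end{equation}
The cost of $\gamma$ is $\mathcal{I}(\gamma):=\liminf_{n\to\infty}\mathcal{I}_n(\gamma)$, where
\begin{align}
\mathcal{I}_n(\gamma)&:=\E_{\PP^\gamma}\bigg[L\big(T-\sigma_n,\Xb(\sigma_n)\big)+\tfrac12\int_0^{\sigma_n}|\gamma|^2\,\dd u\bigg],\label{cost}\\
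\sigma_n&:=\inf\bigg\{s\in[0,T]\colon\int_0^s\big(|\gamma_*|^2+|\gamma|^2\big)\,\dd u\geqslant n\bigg\}\wedge T .\label{sigma}
\end{align}

To compute it, substitute $\dd B=\dd\Wb^\gamma+(\gamma-\gamma_*)\,\dd u$ in \eqref{logY} and recall the definition of $Y$:
\begin{equation}\label{square}
L\big(T-s,\Xb(s)\big)+\tfrac12\int_0^s|\gamma|^2\,\dd u
=L\big(T,\Xb(0)\big)-\int_0^s\langle\gamma_*,\dd\Wb^\gamma\rangle+\tfrac12\int_0^s|\gamma-\gamma_*|^2\,\dd u .
\end{equation}
Take $s=\sigma_n$. The stochastic integral then has quadratic variation at most $n$, hence mean zero under $\PP^\gamma$. The term before it has mean $H(P(T)\,|\,\Q)$, which is finite by \eqref{A2}. Therefore
\begin{equation}\label{In}
\mathcal{I}_n(\gamma)=H\big(P(T)\,|\,\Q\big)+\tfrac12\,\E_{\PP^\gamma}\bigg[\int_0^{\sigma_n}|\gamma-\gamma_*|^2\,\dd u\bigg].
\end{equation}
This brings us to the main result.

\begin{theorem}\label{thm:main}
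Assume \eqref{A1} and \eqref{A2}.
\begin{enumerate}
\item[\textnormal{(i)}] For every $\gamma\in\Gamma$, the sequence $\mathcal{I}_n(\gamma)$ is non-decreasing, with limit
\begin{equation}\label{gap}
\mathcal{I}(\gamma)=H\big(P(T)\,|\,\Q\big)+\tfrac12\,\E_{\PP^\gamma}\bigg[\int_0^T|\gamma-\gamma_*|^2\,\dd u\bigg]\in(-\infty,\infty].
\end{equation}
\item[\textnormal{(ii)}] The score process $\gamma_*$ belongs to $\Gamma$ if and only if $p_0>0$ Lebesgue-almost everywhere.
\item[\textnormal{(iii)}] If $p_0>0$ almost everywhere, then
\[
\inf_{\gamma\in\Gamma}\mathcal{I}(\gamma)=\mathcal{I}(\gamma_*)=\lim_{n\to\infty}\mathcal{I}_n(\gamma_*)=H\big(P(T)\,|\,\Q\big),
\]
and $\gamma_*$ is the only minimizer, up to $\dd s\otimes\PP$-null sets. Furthermore $\PP^{\gamma_*}=\PP_*$, and under this measure
\[
\dd\Xb(s)=-\nabla\Psi\big(\Xb(s)\big)\,\dd s+\dd\Wb^{\gamma_*}(s),\qquad\Xb(0)\sim P(T).
\]
\end{enumerate}
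\end{theorem}

\begin{proof}
Since $\sigma_n\uparrow T$, part (i) follows from \eqref{In} by monotone convergence.

By Proposition \ref{prop:exp}, the process $Z^{\gamma_*}$ is a well-defined positive local martingale on $[0,T]$ under $\PP$. It is a martingale exactly when $Z^{\gamma_*}(T)$ has mean one. Substituting $\dd\Wb=\dd B+\gamma_*\,\dd u$ in \eqref{Z} and comparing with \eqref{logY}, we find $Z^{\gamma_*}=1/Y$. Hence, by \eqref{Y},
\begin{equation}\label{mass}
Z^{\gamma_*}(T)\,\dd\PP=\mathbf{1}_{\{Y(T)>0\}}\,\dd\PP_*=\mathbf{1}_{\{p_0(\Xb(T))>0\}}\,\dd\PP_* .
\end{equation}
Under $\PP_*$, the variable $\Xb(T)$ has the strictly positive density $p(2T,\cdot)$. So the measure in \eqref{mass} has mass one if and only if $p_0>0$ almost everywhere, and it then equals $\PP_*$. This proves (ii), as well as $\PP^{\gamma_*}=\PP_*$. The rest of (iii) is read off from \eqref{gap} and \eqref{dyn}.
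\end{proof}

Part (iii) contains all the assertions of \cite[Theorem 4.1]{KT20}.

\begin{remark}[\textsc{Iteration}]
Under $\PP_*$, the process $\Xb$ solves \eqref{sde} with the positive initial density $p(T,\cdot)$. If $H(P(2T)\,|\,\Q)$ is finite, as it is under the hypotheses of \cite{KT20}, we may apply Theorem \ref{thm:main} with $(\Xb,\PP_*)$ in place of $(X,\PP)$. This solves the forward problem of \cite[Theorem 6.1]{KT20}, with value $H(P(2T)\,|\,\Q)$.
\end{remark}

\subsection{Discussion: the excess cost as a relative entropy}

The density of $\PP^\gamma$ with respect to $\PP_*$ is $D:=Z^\gamma(T)\,Y(T)$, understood as zero where $Y(T)=0$. From \eqref{Z} and \eqref{square} we have, $\PP^\gamma$-almost surely,
\[
\log D=\int_0^T\langle\gamma-\gamma_*,\dd\Wb^\gamma\rangle+\tfrac12\int_0^T|\gamma-\gamma_*|^2\,\dd u .
\]
If $\mathcal{I}(\gamma)<\infty$, then by \eqref{gap} the stochastic integral is the terminal value of a square-integrable martingale. Consequently,
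\begin{equation}\label{KL}
\mathcal{I}(\gamma)-H\big(P(T)\,|\,\Q\big)=\E_{\PP^\gamma}[\log D]=H\big(\PP^\gamma\,|\,\PP_*\big).
\end{equation}
The control problem thus asks for the admissible law closest to $\PP_*$ in relative entropy. This interpretation does not require $\Q$ to be finite.


\section{The case of a vanishing initial density}\label{sec:zeros}

In \cite{KT20} the density $p_0$ is assumed continuous, but not positive. For example, $d=1$, $\Psi(x)=x^2/2$ and $p_0(x)=(1-|x|)^+$ satisfy all the hypotheses made there. Positivity enters between (4.26) and (4.27) of that paper, where $p_0$ is cancelled against $1/p_0$ on all of $\R^d$. By \eqref{mass}, the correct value of the expectation computed there is
\[
m:=\E_{\PP}\big[Z^{\gamma_*}(T)\big]=\int_{\{p_0>0\}}p(2T,x)\,\dd x\in(0,1].
\]
When $m<1$, the infimum itself changes.

\begin{proposition}
Assume \eqref{A1} and \eqref{A2}. If $\{p_0=0\}$ has positive Lebesgue measure, then
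\[
\inf_{\gamma\in\Gamma}\mathcal{I}(\gamma)\geqslant H\big(P(T)\,|\,\Q\big)-\log m>H\big(P(T)\,|\,\Q\big).
\]
\end{proposition}

\begin{proof}
Let $\gamma\in\Gamma$ have finite cost, and apply Jensen's inequality in \eqref{KL}:
\[
\E_{\PP^\gamma}[\log D]\geqslant-\log\E_{\PP^\gamma}[1/D]=-\log\PP_*\big[Y(T)>0\big]=-\log m .\qedhere
\]
\end{proof}

The obstruction is that every $\PP^\gamma$ is equivalent to $\PP$, which forces $\Xb(T)$ into $\{p_0>0\}$. It disappears if we ask only for the dynamics \eqref{dyn}. Call $(\gamma,\Pi)$ a \emph{weak control} if
\begin{itemize}
\item $\Pi\ll\QQ$ is a probability measure under which $\Xb(0)\sim P(T)$;
\item $\gamma$ is measurable and $\GG$-adapted, and $\int_0^T|\gamma-\gamma_*|^2\,\dd u<\infty$ holds $\Pi$-almost surely;
\item $\Wb^\gamma:=B-\int_0^\cdot(\gamma-\gamma_*)\,\dd u$ is a $(\GG,\Pi)$-Brownian motion.
\end{itemize}
Its cost is defined by \eqref{cost} and \eqref{sigma}, with $\Pi$ in place of $\PP^\gamma$. Each pair $(\gamma,\PP^\gamma)$ with $\gamma\in\Gamma$ is a weak control, and so is $(\gamma_*,\PP_*)$.

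\begin{proposition}
Assume \eqref{A1} and \eqref{A2}, with no positivity condition on $p_0$. Then \eqref{In} and \eqref{gap} hold for every weak control, with $\Pi$ in place of $\PP^\gamma$. The minimal cost over weak controls is therefore $H(P(T)\,|\,\Q)$. It is attained by $(\gamma_*,\PP_*)$, under which $\Xb$ solves \eqref{sde} with initial distribution $P(T)$.
\end{proposition}

\begin{proof}
The proof of Proposition \ref{prop:exp} shows that, $\PP_*$-almost surely, \eqref{logY} holds at every $s\leqslant T$ with $\int_0^s|\gamma_*|^2\,\dd u<\infty$; in particular, at $s=\sigma_n$. Since $\Pi\ll\QQ\sim\PP_*$, the same is true $\Pi$-almost surely, and \eqref{In} follows as before. On each interval $[0,s]$ with $s<T$, the process $\gamma_*$ is continuous and hence $\gamma$ is square-integrable. Thus $\sigma_n\uparrow T$, and monotone convergence gives \eqref{gap}.
\end{proof}


\appendix

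\section{The original hypotheses imply the standing assumptions}\label{app}

The hypotheses in Section 2 of \cite{KT20} include
\begin{equation}\label{orig}
\big\langle x,\nabla\Psi(x)\big\rangle\geqslant-c\,|x|^2\ \text{ for }|x|\geqslant R,\qquad
\int_{\R^d}|x|^2p_0(x)\,\dd x<\infty,\qquad
H\big(P(0)\,|\,\Q\big)<\infty,
\end{equation}
with constants $c,R\geqslant0$. We check that these imply \eqref{A1} and \eqref{A2} for every $T$.

\smallskip

The first condition gives $d-2\langle x,\nabla\Psi(x)\rangle\leqslant C(1+|x|^2)$ on $\R^d$, for some constant $C>0$. By It\^o's formula, $\e^{-Ct}(1+|X(t)|^2)$ is then a supermartingale when stopped on leaving a ball. Letting the radius tend to infinity, we obtain \eqref{A1} and, with the second condition, $\E_\PP|X(T)|^2<\infty$.

\smallskip

As Section \ref{sec:reversal} uses only \eqref{A1}, the identity \eqref{Y} is available and gives $\E_\PP[1/Y(T)]\leqslant1$. The inequality $\log a\leqslant a$ yields
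\[
L\big(T,X(T)\big)\leqslant L\big(0,X(0)\big)^++\frac{1}{Y(T)}
\qquad\text{and}\qquad
-L(T,x)\leqslant|x|^2+\frac{\e^{-|x|^2}}{\ell(T,x)} .
\]
The first majorant is $\PP$-integrable, by the third condition in \eqref{orig}. The second has $P(T)$-integral $\E_\PP|X(T)|^2+\int\e^{-|x|^2}q(x)\,\dd x$, which is finite because $q\leqslant1$. This proves \eqref{A2}.

\smallskip

In Section 7 of \cite{KT20}, the first two conditions in \eqref{orig} are replaced by the requirements that the diffusion be well-defined, which we read as \eqref{A1}, and that $\Q$ be finite. Then \eqref{A2} follows in the same way, with $1/\ell(T,x)$ as the second majorant.


{\footnotesize
\begin{thebibliography}{CCGL23}

\bibitem[BK14]{BK14}
J.~Bierkens and H.J.~Kappen. Explicit solution of relative entropy weighted control. \emph{Systems Control Lett.}, 72:36--43, 2014.

\bibitem[BRU22]{BRU22}
J.~Berner, L.~Richter, and K.~Ullrich. An optimal control perspective on diffusion-based generative modeling. arXiv:2211.01364, 2022.

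\bibitem[CCGL23]{CCGL23}
P.~Cattiaux, G.~Conforti, I.~Gentil, and C.~L\'eonard. Time reversal of diffusion processes under a finite entropy condition. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59(4):1844--1881, 2023.

\bibitem[FJ16]{FJ16}
J.~Fontbona and B.~Jourdain. A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations. \emph{Ann. Probab.}, 44(1):131--170, 2016.

\bibitem[F\"ol86]{Foe86}
H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes --- Mathematics and Physics}, Lecture Notes in Math. 1158, pages 119--129. Springer, 1986.

\bibitem[H\"or67]{Hor67}
L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119:147--171, 1967.

\bibitem[Kol37]{Kol37}
A.N.~Kolmogorov. Zur Umkehrbarkeit der statistischen Naturgesetze. \emph{Math. Ann.}, 113:766--772, 1937.

\bibitem[KST21]{KST21}
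I.~Karatzas, W.~Schachermayer, and B.~Tschiderer. A trajectorial approach to the gradient flow properties of Langevin--Smoluchowski diffusions. \emph{Teor. Veroyatnost. i Primenen.}, 66(4):839--888, 2021. Numbering as in arXiv:2008.09220.

\bibitem[KT20]{KT20}
I.~Karatzas and B.~Tschiderer. A variational characterization of Langevin--Smoluchowski diffusions. arXiv:2010.04847, 2020. All numbering and comments refer to the version dated 7 November 2020.

\bibitem[MN03]{MN03}
S.K.~Mitter and N.J.~Newton. A variational approach to nonlinear estimation. \emph{SIAM J. Control Optim.}, 42(5):1813--1833, 2003.

\bibitem[Nir53]{Nir53}
L.~Nirenberg. A strong maximum principle for parabolic equations. \emph{Comm. Pure Appl. Math.}, 6:167--177, 1953.

\bibitem[Pav89]{Pav89}
M.~Pavon. Stochastic control and nonequilibrium thermodynamical systems. \emph{Appl. Math. Optim.}, 19:187--202, 1989.

\bibitem[Rag24]{Rag24}
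M.~Raginsky. A variational approach to sampling in diffusion processes. arXiv:2405.00126, 2024.

\bibitem[RY99]{RY99}
D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[VGD23]{VGD23}
F.~Vargas, W.~Grathwohl, and A.~Doucet. Denoising diffusion samplers. In \emph{International Conference on Learning Representations}, 2023. arXiv:2302.13834.

\end{thebibliography}
}

\end{document}
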